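# The Price of the Last Convolution: Exact Optimal Risk of Graph Convolutional Networks on Sampled Degree Corrected Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a Graph Convolutional Network (GCN) carries a degree factor that is fixed by the normalization of its convolution. Sabanayagam, Esser and Ghoshdastidar used this factor to rank convolutions, working with the linear Neural Tangent Kernel (NTK) of the expected adjacency matrix. We determine how much of it a non-linear network can remove on a sampled graph.

For the sparse Degree Corrected Stochastic Block Model with large mean degree, we prove that:

1. The squared error of a depth-$d$ GCN is at least an explicit quantity, for any activation and width. This quantity is the population error divided by $\Theta(d)$.
2. The ReLU NTK attains the bound, including its constant, at every even depth $d\ge4$. The linear NTK stays at the population error.
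3. For community labels, row normalization is strictly better than symmetric normalization, which is strictly better than column normalization.
4. For balanced core-periphery labels, where the row normalized population kernel is constant, row normalization overtakes symmetric normalization between depths four and six, whatever the degree contrast.

## 1 Introduction

A GCN (Kipf & Welling, 2017) alternates node-wise transformations with a graph convolution, usually a degree normalization of the adjacency matrix $\mathbf A$. Sabanayagam et al. (2023) compare four normalizations under the Degree Corrected Stochastic Block Model (DC-SBM) of Karrer & Newman (2011), with $\mathbf A$ replaced by its expectation. They find that only the row normalized kernel is free of the degree corrections. This favors row normalization for communities and disfavors it for core-periphery structure. Their comparison concerns linear GCNs, which they find to separate classes about as well as ReLU GCNs.

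The expected adjacency matrix has rank at most two, so in that setting no hidden layer can correct the degree factor of the last convolution. A sampled adjacency matrix has large rank, and the hidden layers might undo the factor entirely. This raises the question: *how far can non-linearity and depth improve on the population analysis?*

We give an exact answer. With symmetric normalization, $2m$ hidden layers can divide the population error by $m+1$, and by no more.

The mechanism is an echo. A node can send a correction to its neighbors and receive it back through the last convolution. It then also receives the corrections of the nodes at distance two, which act as noise of the same order as the echo. Two more layers can cancel part of this noise, at the cost of new noise from distance four. The best network spreads its error over the distances $0,2,\dots,2m$.

**Contributions.**

**(i)** Sections 2–3 set up the model and define a number $R_m$ by a scalar recursion.

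**(ii)** Section 4 shows that $R_{\lceil d/2\rceil}$ is a lower bound on the risk at depth $d$.

**(iii)** Section 5 shows that ridge regression with the vanilla ReLU NTK attains this bound, and that the linear NTK does not.

**(iv)** Section 6 compares the convolutions for community labels and for core-periphery labels.

Section 7 discusses related work and limitations. All proofs are in the appendix.

**Notations.** We write $i\sim j$ for adjacent nodes, $D_i$ for the degree of $i$, $\mathbf D$ for the degree matrix, and $\odot$ for the entry-wise product. The ball $B_k(j)$ is the rooted subgraph on the nodes within distance $k$ of $j$, together with their attributes and their degrees in the whole graph.

## 2 Graph Convolutional Networks and Their Tangent Kernel

Let $\mathbf S=\mathbf D^{-a}\mathbf A\mathbf D^{-b}$, with zero rows and columns at isolated nodes. The row, symmetric, column and unnormalized convolutions are
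$$(a,b)=(1,0),\quad(\tfrac12,\tfrac12),\quad(0,1),\quad(0,0).$$
Up to scaling constants, the GCN of depth $d$ is
$$\mathbf S\,\sigma\big(\cdots\mathbf S\,\sigma(\mathbf S\mathbf X\mathbf W_1)\mathbf W_2\cdots\big)\mathbf W_{d+1}.$$

Its NTK (Sabanayagam et al., 2023, Theorem 1) is $\mathbf\Theta=\mathbf\Theta_{d+1}$, where
$$\mathbf\Theta_1=\mathbf\Sigma_1=\mathbf S\mathbf X\mathbf X^T\mathbf S^T,\qquad \mathbf\Sigma_{k+1}=\mathbf S\mathbf E_k\mathbf S^T,\qquad \mathbf\Theta_{k+1}=\mathbf S(\mathbf\Theta_k\odot\dot{\mathbf E}_k)\mathbf S^T+\mathbf\Sigma_{k+1}.\tag{1}$$
For linear $\sigma$, we have $\mathbf E_k=\mathbf\Sigma_k$ and all entries of $\dot{\mathbf E}_k$ equal $1$. For ReLU, with $s_k(i)^2=(\mathbf\Sigma_k)_{ii}$,
$$(\mathbf E_k)_{ij}=s_k(i)s_k(j)\,\kappa_1\Big(\frac{(\mathbf\Sigma_k)_{ij}}{s_k(i)s_k(j)}\Big),\qquad(\dot{\mathbf E}_k)_{ij}=\kappa_1'\Big(\frac{(\mathbf\Sigma_k)_{ij}}{s_k(i)s_k(j)}\Big).$$
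Here $\kappa_1\ge0$ is the arc-cosine function of Cho & Saul (2009). It satisfies $\kappa_1(0)>0$, $\kappa_1'(0)=\frac12$ and $\kappa_1(1)=1$, and $\kappa_1''(x)$ is a positive multiple of $(1-x^2)^{-1/2}$. Hence $\kappa_1(x)=\sum_kq_kx^k$ with all $q_k\ge0$, and $q_k>0$ for every even $k$.

Given labels on a set $L$ of $\ell$ nodes, the NTK predictor with ridge $\lambda>0$ is
$$\hat f_i=\mathbf\Theta_{iL}(\mathbf\Theta_{LL}+\ell\lambda\mathbf I)^{-1}\mathbf y_L.\tag{2}$$

## 3 Framework of the Analysis

**Assumption 1 (Sampled DC-SBM).** The $n$ nodes have i.i.d. types $x_i=(c_i,\pi_i)$ with law $\nu$. The class $c$ is uniform on $\{\pm1\}$. The degree correction $\pi$ is independent of $c$, takes finitely many positive values, and has mean $1$. Given the types, edges are independent with
$$\Pr(i\sim j)=\frac\Delta n\,\pi_i\pi_j(1+rc_ic_j),\qquad r\in(-1,1).$$
Each node independently receives an attribute $\xi_i$ whose law depends on its class. Its label is $y_i=y(x_i)$ for a fixed real function $y$, which depends only on $\pi$ if $r=0$. The set $L$ is independent of all these variables.

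**Remark on Assumption 1.** The mean degree is $\Delta$, and $r=\frac{p-q}{p+q}$ in the usual notation. The cases $r>0$, $r<0$ and $r=0$ give homophilic, heterophilic and core-periphery graphs. We let $n\to\infty$ first and $\Delta\to\infty$ last.

**Analysis framework.** We measure performance by
$$\mathrm{Risk}(f)=\frac1n\sum_i\mathbb E(f_i-y_i)^2.$$
If $\mathbf A$ is replaced by its expectation and the classes are exactly balanced, every output of the GCN lies in the *population space*
$$\mathcal P=\{\pi^{1-a}(\alpha+\beta rc):\alpha,\beta\in\mathbb R\}.$$

**Definition 1 (The risk $R_m$).** Let $\omega=\pi^{2a-1}$, and set
$$t_0=0,\qquad t_{m+1}=\Big(\mathbb E\,\frac1{\omega+t_m}\Big)^{-1},\qquad R_m=\min_{f\in\mathcal P}\ \mathbb E\Big[\frac{\omega}{\omega+t_m}\,(y-f)^2\Big].\tag{3}$$

Thus $R_0$ is the population error. Each increment $t_{m+1}-t_m$ lies between $\min\omega$ and $\max\omega$. With $\Lambda=\max\omega/\min\omega$, this gives
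$$\frac{R_0}{1+m\Lambda}\le R_m\le\frac{R_0}{1+m/\Lambda}.\tag{4}$$
For symmetric normalization, $\omega=1$ and $R_m=R_0/(m+1)$.

## 4 No Activation or Width Reduces the Error Faster Than $1/d$

The lower bound uses only that the network is local and ends with a convolution.

**Definition 2 (Convolutional learner of depth $d$).** For some $\rho$ independent of $n$, the learner sees the labels on $L$, the union of the balls $B_\rho(i)$ for $i\in L$, and independent randomness. It chooses a measurable score function $g$. At every node $i$ at distance more than $\rho$ from $L$, it predicts
$$f_i=(D_i/\Delta)^{-a}\sum_{j\sim i}g(B_d(j)).\tag{5}$$
We require $\sup_n\frac1n\sum_j\mathbb E\,g(B_d(j))^2<\infty$. This supremum may depend on $\Delta$ arbitrarily.

Subject to the moment condition, the definition covers GCNs of any width and activation, with or without hidden biases, trained with any loss on the labelled nodes. It covers skip connections placed before the last convolution, such as Skip-PC of Sabanayagam et al. (2023). It also covers gradient training with one-hot node features, by regarding the i.i.d. initial rows of $\mathbf W_1$ as attributes.

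**Theorem 1 (Lower bound for all GCNs).** *Let Assumption 1 hold and fix $d\ge1$. There is a function $\delta(\Delta)$, independent of the learner and tending to $0$ as $\Delta\to\infty$, such that every convolutional learner of depth $d$ with $\ell=o(n)$ labels satisfies*
$$\liminf_{n\to\infty}\mathrm{Risk}(f)\ \ge\ R_{\lceil d/2\rceil}-\delta(\Delta).$$

**Impact of depth.** By (4), a label outside $\mathcal P$ needs depth $\Omega(1/\varepsilon)$ to be fitted with error $\varepsilon$. The obstacle is architectural: the proof still applies if $g$ is given the true types of all nodes in its ball.

## 5 ReLU Attains the Bound and Linear Activation Does Not

We use the orthonormal features of Sabanayagam et al. (2023), together with attributes that may be arbitrarily weakly informative.

**Assumption 2 (Features).** We have $\mathbf X\mathbf X^T=\mathbf I_n+\mathbf\Xi\mathbf\Xi^T$, where $\mathbf\Xi$ has rows $\xi_i$. The attributes have a density on a unit cube $(0,1)^k$ with $k\ge2$, and their class means $\mu_+,\mu_-$ are linearly independent.

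Write $\mathrm{Lim}$ for $\lim_{\Delta\to\infty}\lim_{\lambda\to0}\lim_{\ell\to\infty}\lim_{n\to\infty}$.

**Theorem 2 (Exact risk of the NTK).** *Let Assumptions 1 and 2 hold. For each of the four convolutions, the predictor (2) satisfies*
$$\mathrm{Lim}\ \mathrm{Risk}(\hat f)=\begin{cases}R_{d/2}&\text{for ReLU and every even }d\ge4,\\ R_0&\text{for linear activation and every }d\ge1.\end{cases}$$

**Comparison of linear and ReLU GCNs.** The vanilla ReLU kernel is optimal among all convolutional learners of its depth, so the constant in Theorem 1 cannot be improved. Whenever $R_0>0$, ReLU beats the linear activation by a factor $\Theta(d)$. For community labels with constant $\pi$ we have $R_0=0$. This is consistent with the parity between the two activations that Sabanayagam et al. (2023) found for homogeneous degrees.

## 6 Row Normalization Wins for Communities and, with Depth, for Core-Periphery Graphs

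### 6.1 Homophilic and Heterophilic Graphs

**Corollary 1 (Community labels).** *Let $r\ne0$ and $y=c$. Suppose that $\pi$ is not constant, so that $\kappa:=\mathbb E\sqrt\pi<1$. For every $m\ge1$,*
$$0=R_m^{row}\ <\ R_m^{sym}=\frac{1-\kappa^2}{m+1}\ <\ R_m^{col}=R_m^{adj}.$$
*Under Assumption 2, with ReLU and $d=2m\ge4$, the misclassification rate of $\operatorname{sign}\hat f$ tends to $0$ for row normalization. For symmetric normalization it tends to*
$$\Pr\Big(\mathcal N(0,1)>\frac{m+\kappa\sqrt\pi}{\sqrt{m(1-\kappa^2)}}\Big)>0,$$
*where the Gaussian is independent of $\pi$. Here the inner limits in $\mathrm{Lim}$ may be read as upper or lower limits.*

The preference for row over symmetric over column normalization therefore survives sampling and optimization over all activations. The last formula describes an effect that is absent from the population model. A symmetric ReLU GCN lowers its squared error by adding echo noise, and this noise flips a positive fraction of its predictions however large the mean degree is.

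### 6.2 Core-Periphery Graphs

For $r=0$ the row normalized population kernel is constant (Sabanayagam et al., 2023, Corollary 2). On sampled graphs, depth reverses the resulting preference.

**Corollary 2 (A crossover independent of the degree contrast).** *Let $r=0$, let $y$ be uniform on $\{\pm1\}$, and let $\pi=1+\epsilon y$. For every $\epsilon\in(0,1)$,*
$$R_m^{sym}<R_m^{row}\quad\text{for }m\le2,\qquad R_m^{row}<R_m^{sym}\quad\text{for }m\ge3.$$

By Theorems 1 and 2, the symmetric ReLU NTK of depth $4$ beats every row normalized GCN of that depth. At every even depth $d\ge6$, the row normalized ReLU NTK beats every symmetric GCN of that depth.

The table evaluates (3) for $\pi$ uniform on $\{0.2,1.8\}$.

| Labels | Convolution | Population, linear | $d=4$ | $d=6$ | $d=8$ |
|---|---|---|---|---|---|
| Communities | row | 0 | 0 | 0 | 0 |
| Communities | symmetric | 0.200 | 0.067 | 0.050 | 0.040 |
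| Communities | column, unnormalized | 0.390 | 0.253 | 0.201 | 0.162 |
| Core-periphery | row | 1 | 0.288 | 0.188 | 0.135 |
| Core-periphery | symmetric | 0.800 | 0.267 | 0.200 | 0.160 |

## 7 Discussion

**Related work.** The closest work is Sabanayagam et al. (2023), from which we take the kernel, the four convolutions and the graph model. The NTK is due to Jacot et al. (2018), and its graph-level version to Du et al. (2019).

Keriven & Vaiter (2023) characterize the functions that GNNs with self-weights compute in the continuous limit of a random graph. They fix the weights as the degree grows, which removes the echo. Duranthon & Zdeborová (2025) compute exact errors of trained linear GCNs. Baranwal et al. (2023) derive optimal message passing on sparse block models from the local tree limit. We adopt that viewpoint, with the added constraint that the output is a convolution.

Laha et al. (2026) prove a squared-error lower bound for Lipschitz GCNs on geometric graphs dominated by noise edges, where aggregation fails to recover the signal. In our setting the signal can be recovered, and the bound decays with depth at an exact rate. Zhu et al. (2020) advocate separating a node's own representation from that of its neighbors, and Theorem 1 quantifies the cost of not doing so at the output.

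The survey of Ayday et al. (2026) poses the error of a trained non-linear GNN on a sparse contextual block model as a central open problem. Theorem 2 computes it for the NTK in the limit of many labels and large mean degree.

Three proof ideas have precedents:

- Two-step recursions for null vectors on Galton–Watson trees appear in Bordenave et al. (2011).
- Sums over self-avoiding paths are standard in community detection (Massoulié, 2014).
- Our decoding lemma combines injective multiset aggregation (Xu et al., 2019) with symmetry breaking by random features (Sato et al., 2021).

**Conclusion.** The degree factor found by the population analysis is a real limitation of every GCN that ends with a convolution. Non-linearity and depth reduce its cost from $R_0$ to $R_{d/2}$ and no further. This is enough to reverse the population comparison on core-periphery graphs.

**Possible extensions.**

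*(i) Sample size.* Theorem 2 gives no rate in $\ell$, and the number of labels it needs may be very large.

*(ii) Other depths.* For odd $d$ and for $d=2$ we prove only the lower bound.

*(iii) Loss.* Theorem 1 concerns squared error. It does not bound classification error, since $\kappa\sqrt\pi\,c$ already has the correct sign.

*(iv) Architecture.* We do not treat self-loops, an output bias, or other terms added after the last convolution.

## A Mathematical Derivations and Proofs

Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\Delta\to\infty$ with the depth and the other model parameters fixed.

### A.1 The Limiting Tree and an Identity for $R_m$

**The tree.** Let $T$ be the Galton–Watson tree whose root $o$ has type law $\nu$. A vertex of type $(c,\pi)$ has $\mathrm{Poisson}(\Delta\pi)$ children, with i.i.d. types of law
$$Q_c(c',\pi')=\nu(c',\pi')\,\pi'(1+rcc').$$
Attributes are attached as in Assumption 1. Under $Q_c$, the variables $c'$ and $\pi'$ are independent and $1/\pi'$ has mean $1$. The average of $Q_+$ and $Q_-$ is the size-biased law $\pi\nu$.

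We use two standard facts. First, for fixed $\Delta$, the fixed-radius balls around finitely many uniform nodes converge jointly, in total variation, to those of independent copies of $T$. This is the breadth-first coupling of Bollobás et al. (2007). Second, as such a limit, $T$ satisfies the mass transport principle (Aldous & Lyons, 2007):
$$\mathbb E\sum_{j\sim o}H(o,j)=\mathbb E\sum_{j\sim o}H(j,o)\tag{6}$$
for every non-negative or absolutely integrable function $H$ of the marked tree and an ordered pair of vertices.

**Regular vertices.** A vertex $v$ is *regular* if, for each type $x'=(c',\pi')$, its number of neighbors of type $x'$ is within $\Delta^{2/3}$ of $\Delta\pi_vQ_{c_v}(x')$. Under Assumption 2 we also require the sum of their attributes to be within $\Delta^{2/3}$ of $\Delta\pi_vQ_{c_v}(x')\mu_{c'}$. By Bernstein's inequality and a union bound, all vertices within a fixed distance of $o$ are regular, except with probability $e^{-\Omega(\Delta^{1/3})}$.

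A variable is *tame* if it is bounded by a fixed polynomial in $\Delta$ and the size of a fixed-radius ball. Its moments are then polynomial in $\Delta$. By Cauchy–Schwarz, its $L^2$ norm on the irregular event is $o(\Delta^{-k})$ for every $k$.

**Centered variables.** A function of a vertex and its descendants is *centered* if it has mean zero when the type of the vertex has law $Q_c$, for both values of $c$.

Fix $m\ge1$ and a minimizer $f^*=\pi^{1-a}(\alpha^*+\beta^*rc)$ in (3). Put
$$e=\frac{\omega}{\omega+t_m}(y-f^*),\qquad\chi=\pi^{-a}e,\qquad\tau_l=t_{m-l}\quad(0\le l\le m).$$
Define $\beta_0=\mathbb E[\pi\chi^2]$ and, for $1\le l\le m$,
$$\beta_l=\tau_{l-1}^2\beta_{l-1}\,\mathbb E\frac1{(\omega+\tau_l)^2},\qquad\eta_l=\tau_{l-1}^2\beta_{l-1}\,\mathbb E\frac{\omega}{(\omega+\tau_l)^2}.$$

**Lemma 1.** *The function $\chi$ is centered. Moreover, $\sum_l\eta_l=t_m\beta_0$ and*
$$\mathbb E[ey]=R_m=\mathbb Ee^2+\sum_{l=1}^m\eta_l.$$

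*Proof.* Optimality of $f^*$ says that $e$ is orthogonal to $\mathcal P$. Thus $\mathbb E[\pi(1\pm rc)\chi]=0$, which is the first claim. It also gives $\mathbb E[ey]=\mathbb E[e(y-f^*)]=R_m$.

Since $\mathbb E(\omega+\tau_l)^{-1}=1/\tau_{l-1}$, we have $\eta_l+\tau_l\beta_l=\tau_{l-1}\beta_{l-1}$. As $\tau_m=0$, this telescopes to $\sum_l\eta_l=t_m\beta_0=t_m\mathbb E[e^2/\omega]$. Finally, $\mathbb E[e^2(1+t_m/\omega)]=R_m$. ∎

For a score $g$, write $g(j)$ for its value on the tree rooted at $j$, and let
$$f_g=(D_o/\Delta)^{-a}\sum_{j\sim o}g(j),$$
with $f_g=0$ if $o$ is isolated.

### A.2 Theorem 1: Lower Bound for All GCNs

We construct a variable that is correlated with the label and exactly orthogonal to every output. Exactness is needed because the score may be arbitrarily large as a function of $\Delta$.

**Lemma 2 (Certificate).** *There is a tame function $h$ of a fixed-radius typed ball around $o$ such that:*

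*(a) $\mathbb E[hf_g]=0$ for every square-integrable function $g$ of $B_{2m}$ and the types in it;*

*(b) $\mathbb E[hy_o]\to R_m$ and $\mathbb Eh^2\to R_m$.*

*Proof.* **Construction.** For $1\le l\le m$, let $\theta_l=1/(\pi(\omega+\tau_l))$. Its mean under $Q_c$ is $1/\tau_{l-1}$.

For each vertex $v$, define a vector $w^v$ supported on the vertices at even distance at most $2m$ from $v$. Set $w^v(v)=1$ and, along each path $v=v_0,v_1,v_2,\dots$, set
$$w^v(v_{2l})=-w^v(v_{2l-2})\,\frac{\theta_l(v_{2l})}{\sum_{u\sim v_{2l-1},\,u\ne v_{2l-2}}\theta_l(u)}.$$
Then $|w^v|\le1$, and $w^v$ does not depend on the type of $v$.

Let $I_v$ be the indicator that no leaf lies at odd distance less than $2m$ from $v$. If $I_v=1$, then $(\mathbf Aw^v)(u)=0$ unless $u$ is at distance $2m+1$ from $v$. At that distance it equals the value of $w^v$ at the neighbor of $u$ towards $v$.

Let $\varrho(x)=\Pr(I_o=1\mid x_o=x)$. This is positive and equals $1-e^{-\Omega(\Delta)}$. Define
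$$w=\sum_v\frac{\chi(x_v)I_v}{\varrho(x_v)}\,w^v,\qquad h=(D_o/\Delta)^a\,w(o).$$

**Part (a).** By (6),
$$\mathbb E[hf_g]=\mathbb E\Big[w(o)\sum_{j\sim o}g(j)\Big]=\mathbb E[g(o)(\mathbf Aw)(o)].$$
Absolute integrability follows from Cauchy–Schwarz on the right-hand side.

Only vertices $v$ in generation $2m+1$ contribute to $(\mathbf Aw)(o)$. Fix one, and condition on everything except the type, attribute and descendants of $v$. This fixes $g(o)$ and $(\mathbf Aw^v)(o)$.

The indicator $I_v$ is the product of a fixed factor, concerning the branch through the parent of $v$, and a factor concerning the descendants of $v$. Given $x_v$, the second factor has mean $\varrho(x_v)$. The conditional mean of the contribution of $v$ is therefore a multiple of $\sum_xQ_c(x)\chi(x)$, where $c$ is the class of its parent. This is zero by Lemma 1.

**Part (b).** By tameness, we may replace $I_v/\varrho(x_v)$ by $1$. Then $w(o)$ becomes $\sum_{l=0}^mW_l(o)$, where $W_l(o)$ is the sum of $\chi(x_v)w^v(o)$ over generation $2l$. Define $W_l(u)$ in the same way from the descendants of $u$. We have $W_0=\chi$ and
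$$W_l(o)=-\theta_l(o)\sum_{j\sim o}Y_j,\qquad Y_j=\sum_{u\text{ child of }j}\frac{W_{l-1}(u)}{Z_j-\theta_l(u)},\qquad Z_j=\sum_{u\sim j}\theta_l(u).$$

For $l\ge1$, the conditioning in part (a) shows that each term of $W_l$ has conditional mean zero. This has three consequences:

- Each $W_l$ is centered.
- The variables $D_o^aW_l(o)$, $0\le l\le m$, are pairwise orthogonal, and those with $l\ge1$ are orthogonal to $y_o$.
- Given the typed first generation, the $Y_j$ are independent and have mean zero.

In particular, $\mathbb E[hy_o]\to\mathbb E[\pi^a\chi y]=R_m$.

We prove $\mathbb E[\pi_oW_l(o)^2]\to\beta_l$ by induction on $l$. The case $l=0$ is the definition of $\beta_0$. For $l\ge1$, write
$$Y_j=\frac1{Z_j}\sum_uW_{l-1}(u)+\sum_u\frac{\theta_l(u)W_{l-1}(u)}{Z_j(Z_j-\theta_l(u))}.$$
If $j$ is regular, then $Z_j=(1+O(\Delta^{-1/3}))\Delta\pi_j/\tau_{l-1}$. On this event, the second sum is at most $O(\Delta^{-2})\sum_u|W_{l-1}(u)|$ in absolute value. Its $L^2$ norm is $O(1/\Delta)$ by the induction hypothesis. The compound Poisson sum $\sum_uW_{l-1}(u)$ has mean zero and variance $\Delta\pi_j\mathbb E_{Q_{c_j}}W_{l-1}^2$. Since $Y_j$ is tame,
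$$\mathbb E[Y_j^2\mid x_o,x_j]=\frac{\tau_{l-1}^2}{\Delta\pi_j}\big(\mathbb E_{Q_{c_j}}W_{l-1}^2+o(1)\big).$$

Given $\pi_o$ and $D_o$, each child has type law $\pi\nu$. Hence
$$\mathbb E[W_l(o)^2\mid\pi_o,D_o]=\theta_l(o)^2\,\frac{D_o}\Delta\,\tau_{l-1}^2\big(\beta_{l-1}+o(1)\big).$$
Multiplying by $\pi_o$ and averaging gives the limit $\beta_l$, which closes the induction. Multiplying by $(D_o/\Delta)^{2a}$ instead gives the limit $\eta_l$. By orthogonality and Lemma 1,
$$\mathbb Eh^2\to\mathbb Ee^2+\sum_l\eta_l=R_m.\qquad∎$$

**Proof of Theorem 1.** Take $m=\lceil d/2\rceil$, and assume $R_m>0$, since otherwise there is nothing to prove. Fix $\Delta$ and let $n\to\infty$.

Revealing the input of the learner explores $o(n)$ nodes, with probability tending to one. The unexplored types remain i.i.d. with a law tending to $\nu$, and the edges among unexplored nodes remain unrevealed. The breadth-first coupling therefore gives a tree $T$, independent of the chosen function $g$, and an event $\mathcal E$ of probability tending to one with the following property. On $\mathcal E$, a sufficiently large fixed-radius ball around a uniform node $o$ avoids the explored set and agrees with that of $T$.

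Compute $h$ on $T$. By Cauchy–Schwarz,
$$\mathrm{Risk}(f)\ge\frac{\big(\mathbb E[h(y_o-f_o)1_{\mathcal E}]\big)^2}{\mathbb Eh^2}.$$

Let $g^M$ be $g$ clipped to $[-M,M]$. Lemma 2(a) gives $\mathbb E[hf_{g^M}]=0$. Since $|hf_{g^M}|\le M\Delta^aD_o|h|$, it follows that $\mathbb E[hf_{g^M}1_{\mathcal E}]\to0$.

By Hölder's inequality, the clipping error is at most
$$\Delta^a\big(\mathbb E[D_o|h|^3]\big)^{1/3}\Big(\frac1n\sum_j\mathbb E\big[D_j|g(j)-g^M(j)|^{3/2}\big]\Big)^{2/3}.$$
We have $|g-g^M|^{3/2}\le M^{-1/4}|g|^{7/4}$, and the degrees have bounded eighth moments. By Hölder's inequality and the moment condition in Definition 2, the clipping error tends to zero as $M\to\infty$, uniformly in $n$.

Thus $\liminf_n\mathrm{Risk}(f)\ge(\mathbb E[hy_o])^2/\mathbb Eh^2$. The right-hand side does not depend on the learner, and it tends to $R_m$ by Lemma 2(b). ∎

### A.3 An Optimal Score on the Tree

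**Lemma 3.** *There is a tame function $g$ of the typed tree up to distance $2m-1$ such that*
$$f_g=y_o-e(x_o)+N+o_{L^2}(1),\qquad\mathbb E[N\mid x_o]=0,\qquad\mathbb EN^2=\sum_l\eta_l.$$
*In particular, $\mathbb E(f_g-y_o)^2\to R_m$. Given $x_o$, the variable $N$ is asymptotically Gaussian. If $r=0$, then $g$ does not use the classes.*

*Proof.* Let $\gamma_l=\tau_l/(\omega+\tau_l)$, so that $\gamma_m=0$. Set $U_0=t_m\chi$ and, for $1\le l\le m$,
$$J_l(j)=\frac1{\Delta\pi_j}\sum_{u\text{ child of }j}U_{l-1}(u),\qquad V_l(v)=\sum_{j\text{ child of }v}J_l(j),\qquad U_l(v)=-\frac{\gamma_l(v)}{\pi_v}V_l(v).$$
Write $U_l(v\to j)$ for $U_l(v)$ computed in the tree rooted at the neighbor $j$. Define
$$g(j)=\frac{\alpha^*+\beta^*c_j}\Delta+\frac1{\Delta\pi_j}\sum_{v\sim j}\sum_{l=0}^{m-1}U_l(v\to j),$$
taking $\beta^*=0$ if $r=0$.

**Moments.** The variable $V_l(o)$ is a linear combination of the values of $\chi$ in generation $2l$, with coefficients determined by earlier generations. So the $U_l$ are centered, and given $x_o$ the $V_l(o)$ have mean zero and are orthogonal. The compound Poisson variance formula gives
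$$\mathbb E[V_l(o)^2\mid\pi_o]=\pi_o\,\mathbb E[\pi U_{l-1}^2].$$
Hence $\mathbb E[\pi U_l^2]=\mathbb E[\gamma_l^2]\,\mathbb E[\pi U_{l-1}^2]$, and by induction $\mathbb E[\pi U_l^2]=\tau_l^2\beta_l$.

A sum of $\mathrm{Poisson}(s)$ independent copies of a mean-zero variable $X$ has fourth moment $3(s\mathbb EX^2)^2+s\mathbb EX^4$. By induction, $\mathbb EJ_l^4=O(\Delta^{-2})$ and $\mathbb EU_l^4=O(1)$.

**The output.** Separating the terms with $v=o$ gives
$$\sum_{j\sim o}g(j)=\sum_{j\sim o}\frac{\alpha^*+\beta^*c_j}\Delta+\sum_{l=1}^mV_l(o)+\sum_{l=0}^{m-1}\sum_{j\sim o}\frac{U_l(o\to j)}{\Delta\pi_j}.$$
We have $U_0(o\to j)=U_0(o)$, and for $l\ge1$,
$$U_l(o\to j)=U_l(o)+\gamma_l(o)J_l(j)/\pi_o.$$
The terms $J_l(j)$ contribute $O(\Delta^{-1/2})$ in $L^2$, by the triangle inequality.

If $o$ is regular, the following hold up to errors $O(\Delta^{-1/3})$: the first sum equals $\pi_o^af^*(x_o)$, and both $\sum_j(\Delta\pi_j)^{-1}$ and $D_o/\Delta$ equal $\pi_o$. By tameness,
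$$f_g=f^*+\pi_o^{1-a}t_m\chi+N+o_{L^2}(1),\qquad N=\pi_o^{-a}\sum_{l=1}^m(1-\gamma_l(o))V_l(o).$$
Here $\pi^{1-a}t_m\chi=t_me/\omega=y-f^*-e$. Also,
$$\mathbb EN^2=\sum_l\mathbb E\Big[\frac{(1-\gamma_l)^2}\omega\Big]\tau_{l-1}^2\beta_{l-1}=\sum_l\eta_l.$$
Lemma 1 now gives the risk.

Finally, given $x_o$, the variable $N$ is a sum of $\mathrm{Poisson}(\Delta\pi_o)$ i.i.d. mean-zero terms with fourth moments $O(\Delta^{-2})$. Its conditional variance does not depend on $\Delta$, by the variance formula above. Lyapunov's central limit theorem applies. ∎

### A.4 Theorem 2: Exact Risk of the NTK

We first reduce (2) to an orthogonal projection on the tree. We then show that the ReLU kernel can approximate the output of Lemma 3.

**The kernel between distant nodes.** On the unit ball of a Hilbert space, let $\Phi(z)=(\sqrt{q_k}\,z^{\otimes k})_{k\ge0}$. Then $\langle\Phi(z),\Phi(z')\rangle=\kappa_1(\langle z,z'\rangle)$. For ReLU and non-isolated $v$, define
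$$\psi_1(v)=\sum_uS_{vu}\xi_u,\qquad z_k(v)=\frac{\psi_k(v)}{s_k(v)},\qquad\psi_{k+1}(v)=\sum_uS_{vu}s_k(u)\Phi(z_k(u)).\tag{7}$$

By induction in (1), $(\mathbf\Sigma_k)_{vv'}=\langle\psi_k(v),\psi_k(v')\rangle$ whenever $v$ and $v'$ are at distance more than $2k$. Applying this to two disjoint copies of a graph, and using that $\mathbf\Sigma_k$ is positive semidefinite, shows that $\|z_k\|\le1$ at each step.

For either activation, let $K(T,T')$ be the entry of $\mathbf\Theta$ between the roots in the disjoint union of $T$ and $T'$. For ReLU, (1) and the Schur product theorem show that $K$ is the sum of $\langle\psi_{d+1}(o),\psi_{d+1}(o')\rangle$ and a positive semidefinite kernel. For linear activation, $K$ is $d+1$ times the inner product of the root rows of $\mathbf S^{d+1}\mathbf\Xi$. In both cases $K(T,T)\le\mathbf\Theta_{oo}$, and $\mathbf\Theta_{oo}$ is tame.

Let $\mathcal H$ be the closure, in $L^2$ of the law of $T$, of the reproducing kernel Hilbert space of $K$. Let $f_\Delta$ be the orthogonal projection of $y_o$ on $\mathcal H$.

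**Lemma 4.** *Fix $\Delta$. As $n\to\infty$, then $\ell\to\infty$, then $\lambda\to0$, the pair $(\hat f_i,x_i)$ at a uniform node converges in law to $(f_\Delta,x_o)$, and the risk converges to $\mathbb E(f_\Delta-y_o)^2$.*

*Proof.* Comparing the ridge objective with its value at zero gives $\hat f_i^2\le\mathbf\Theta_{ii}\max y^2/\lambda$. So the squared errors are uniformly integrable in $n$ and $\ell$.

As $n\to\infty$, the test node and the labelled nodes become roots of independent trees $T,T_1,\dots,T_\ell$. The training matrix becomes $(K(T_i,T_j))_{ij}+\operatorname{diag}(\varepsilon_i)$, where the $\varepsilon_i\ge0$ are i.i.d. with finite moments.

Let $\Psi$ be a feature map of $K$, and put $\Psi_i=\Psi(T_i)$ and $p_i=\ell\lambda/(\ell\lambda+\varepsilon_i)$. The prediction is $\langle\Psi(T),\hat\vartheta\rangle$, where
$$\hat\vartheta=\Big(\frac1\ell\sum_ip_i\Psi_i\otimes\Psi_i+\lambda\Big)^{-1}\frac1\ell\sum_ip_iy_i\Psi_i.$$
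As $\ell\to\infty$, $\min_ip_i\to1$ in probability. By the law of large numbers in Hilbert space, $\hat\vartheta$ converges to the minimizer of
$$\mathbb E(y_o-\langle\Psi(T),\vartheta\rangle)^2+\lambda\|\vartheta\|^2.$$
As $\lambda\to0$, the error of this minimizer tends to the infimum over $\mathcal H$. By Pythagoras, its prediction tends to $f_\Delta$ in $L^2$. ∎

**Decoding.** The ReLU kernel gives access to functions $s_d\,\phi(z_d)$. We must therefore recover both the neighborhood and the scale $s_d$ from $z_d$.

Call a tree with root $j$ *good* if all vertices within distance $d$ of $j$ are regular and have distinct vectors $z_1$. For large $\Delta$, distinctness holds almost surely on the regular event. Indeed, a vertex $v$ of degree at least two has a neighbor $u$ that is not adjacent to a given $v'\ne v$. Since $\xi_u$ has a density in dimension at least two, $\psi_1(v)$ is almost surely not parallel to $\psi_1(v')$.

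**Lemma 5.** *Let $d\ge4$ be even and let $\Delta$ be large. Among good trees, $z_d(j)$ determines $s_d(j)$ and the typed tree up to distance $d-1$. If $r=0$, "typed" refers only to $\pi$.*

*Proof.* **Step 1: inverting one layer.** Every $z_k$ has a positive first coordinate. Even polynomials separate points with positive first coordinate, so they interpolate arbitrary values on any finite set of such points. Every even polynomial in finitely many coordinates is a linear functional of $\Phi$, because the even $q_k$ are positive. Hence the vectors $\Phi(z)$, for distinct such $z$, are linearly independent.

Suppose the neighbors of $v$ have distinct vectors $z_k$. By (7), $z_{k+1}(v)$ then determines the set of pairs
$$\Big(z_k(u),\ \frac{S_{vu}s_k(u)}{s_{k+1}(v)}\Big),\qquad u\sim v.\tag{8}$$
Distinct vertices of degree at least two in a tree have distinct neighborhoods. By induction on $k$, the map $z_k$ is injective on the vertices within distance $d-k$ of $j$.

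**Step 2: the tree.** Let $\mathcal L_l$ be the set of endpoints of walks of length $l$ from $j$. These are the vertices whose distance from $j$ is at most $l$ and has the parity of $l$.

Iterating (8) recovers each $\mathcal L_l$ for $l\le d-1$, with its vertices named by $z_{d-l}$. It also recovers the edges between consecutive sets. A vertex $v\in\mathcal L_l$ is recognized in $\mathcal L_{l+2}$ as the only vertex adjacent to all neighbors of $v$. We thus recover the rooted tree up to distance $d-1$, and all degrees up to distance $d-2$.

**Step 3: the types.** For $v\in\mathcal L_{d-1}$ we know $z_1(v)$. Assumption 2 gives
$$s_1(v)^2\big(1-\|z_1(v)\|^2\big)=\sum_uS_{vu}^2.\tag{9}$$
By regularity,
$$\frac{z_1(v)}{\sqrt{\Delta(1-\|z_1(v)\|^2)}}=\frac{\sum_{u\sim v}D_u^{-b}\xi_u}{\sqrt{\Delta\sum_{u\sim v}D_u^{-2b}}}=\frac{\mathbb E\pi^{1-b}}{\sqrt{\mathbb E\pi^{1-2b}}}\sqrt{\pi_v}\ \bar\mu_{c_v}+o(1),$$
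where $\bar\mu_c=\frac{1+r}2\mu_c+\frac{1-r}2\mu_{-c}$. The error is uniform over good trees.

If $r\ne0$, the vectors $\bar\mu_\pm$ are linearly independent, so the finitely many possible limits identify the type of $v$. If $r=0$, they identify $\pi_v$. For $v\in\mathcal L_{d-2}$, the degree identifies $\pi_v$. When $r\neq0$, the majority class among its neighbors identifies $c_v$.

**Step 4: the scale.** Choose $v\sim j$, and multiply the ratios in (8) along the walk $j,v,j,\dots,v$ of length $d-1$. The product equals $s_1(v)/s_d(j)$ times known entries of $\mathbf S$. By (9), $s_1(v)$ is determined by $z_1(v)$ and the degrees within distance $2\le d-2$ of $j$. So $s_d(j)$ is determined. ∎

**Proof of Theorem 2 for ReLU.** Let $d=2m$.

*Lower bound.* By (1), each function $K(\cdot,T')$ has the form $f_g$ for a square-integrable function $g$ of $B_d$. Lemma 2(a) shows that $h$ is orthogonal to $\mathcal H$. By Cauchy–Schwarz and Lemma 2(b),
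$$\mathbb E(f_\Delta-y_o)^2\ge R_m-o(1).$$

*Upper bound.* The reproducing kernel Hilbert space of a sum of kernels contains that of each summand (Aronszajn, 1950). So $\mathcal H$ contains all linear functionals of $\psi_{d+1}(o)$. In particular, it contains
$$F_\phi=\sum_{j\sim o}S_{oj}\,s_d(j)\,\phi(z_d(j))$$
for every even polynomial $\phi$ in finitely many coordinates.

By Cauchy–Schwarz, $\mathbb EF_\phi^2\le\int\phi^2\,d\mathsf M$ for the finite measure
$$\mathsf M(\cdot)=\mathbb E\Big[D_o\sum_{j\sim o}S_{oj}^2s_d(j)^2\,1\{z_d(j)\in\cdot\}\Big].$$
On the part of the unit ball with positive first coordinate, these polynomials form an algebra of bounded functions. This algebra contains the constants and generates the Borel $\sigma$-field, so it is dense in $L^2(\mathsf M)$ by the monotone class theorem. Hence $F_\phi\in\mathcal H$ for every bounded Borel $\phi$.

Let $g$ be the score of Lemma 3. By Lemma 5, there is a function $\phi$ such that, on good trees,
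$$\phi(z_d(j))=\Delta^aD_j^b\,g(j)/s_d(j).$$
We may take $\phi$ to be Borel. Indeed, by Lusin's separation theorem, a real Borel function that is constant on the fibers of a Borel map between standard Borel spaces is a Borel function of that map.

For $u\sim v$ we have $s_1(v)\ge S_{vu}$ and, since $\kappa_1\ge0$, also $s_{k+1}(v)\ge S_{vu}s_k(u)$. So $|\phi|\le\Delta^{O(1)}$ on good trees, and we clip $\phi$ at this bound elsewhere.

Now $F_\phi\in\mathcal H$ is tame. It equals $f_g$ whenever the tree is good as seen from every neighbor of $o$, so $\|F_\phi-f_g\|_2\to0$. Lemma 3 gives
$$\mathbb E(f_\Delta-y_o)^2\le R_m+o(1),$$
and Lemma 4 completes the proof.

For later use, Pythagoras gives $\|F_\phi-f_\Delta\|_2^2=\|F_\phi-y_o\|_2^2-\|f_\Delta-y_o\|_2^2\to0$. Therefore
$$\|f_\Delta-f_g\|_2\to0.\tag{10}$$

**Proof of Theorem 2 for linear activation.** Here $\mathcal H$ consists of the variables $(\mathbf S^{d+1}\mathbf\Xi\vartheta)(o)$. Rescale $\mathbf S$ by $\Delta^{a+b-1}$, which does not change $\mathcal H$. By regularity and tameness, for a constant $C>0$,
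$$(\mathbf S^{d+1}\mathbf 1)(o)\to C\pi_o^{1-a},\qquad(\mathbf S^{d+1}\mathbf c)(o)\to Cr^{d+1}\pi_o^{1-a}c_o\qquad\text{in }L^2.$$

Let $r\ne0$. Conditional on the typed tree, the mean of any element of $\mathcal H$ lies in the span of these two variables. Their limits form a basis of $\mathcal P$, so Jensen's inequality gives risk at least $R_0-o(1)$.

Conversely, for fixed $\vartheta$, regularity shows that replacing each $\xi_u$ by $\mu_{c_u}$ changes the output by $o(1)$ in $L^2$. Since $\mu_\pm$ are linearly independent, every element of $\mathcal P$ is obtained as a limit.

For $r=0$, condition only on the tree and the degree corrections, and use only the first variable. Lemma 4 completes the proof. ∎

### A.5 Corollary 1: Community Labels

For row normalization $c\in\mathcal P$, so $R_m=0$. For symmetric normalization, $f^*=\kappa\sqrt\pi\,c$ and $R_m=(1-\kappa^2)/(m+1)$. The column and unnormalized convolutions both have $a=0$, so their values of $R_m$ agree.

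**Column versus symmetric.** Let $a=0$, and put $t=t_m$ and $u=\mathbb E\frac\pi{1+t\pi}=1/t_{m+1}$. Then
$$\mathbb E\frac1{1+t\pi}=1-tu,\qquad\mathbb E\frac{\pi^2}{1+t\pi}=\frac{1-u}t.$$
By class symmetry we may take $\alpha=0$ in (3), so
$$R_m^{col}=\min_\beta\mathbb E\frac{(1-\beta\pi)^2}{1+t\pi}=1-\frac{tu}{1-u}=\frac{t_{m+1}-t_m-1}{t_{m+1}-1}.$$

The increment function $G(t)=(\mathbb E(\omega+t)^{-1})^{-1}-t$ is non-decreasing, by differentiation and Cauchy–Schwarz, and $G(0)=1$. Thus $t_m\ge m$ and $t_{m+1}-1\le mG(t_m)$. It follows that
$$R_m^{col}\ge\frac1m\Big(1-\frac1{G(m)}\Big).$$
It remains to show that $1/G(m)<(1+m\kappa^2)/(1+m)$.

Write $1/G(m)=\frac{s}{m(1-s)}$ with $s=\mathbb E\frac{m\pi}{1+m\pi}$, and let $z=\mathbb E\sqrt{m\pi}=\kappa\sqrt m$. The function equal to $x/2$ on $[0,1]$ and to $x^2/(1+x^2)$ on $[1,\infty)$ is a concave majorant of $x^2/(1+x^2)$. Jensen's inequality gives two cases.

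- If $z\ge1$, then $s\le z^2/(1+z^2)$, so $1/G(m)\le\kappa^2<\frac{1+m\kappa^2}{1+m}$.
- If $z<1$, then $s\le z/2$, so $1/G(m)<\frac zm\le\frac{1+z^2}{2m}\le\frac{1+m\kappa^2}{1+m}$.

**Misclassification.** For row normalization, the claim follows from the vanishing risk and Markov's inequality. For symmetric normalization, (10) and Lemma 3 give
$$c_of_\Delta=\frac{m+\kappa\sqrt{\pi_o}}{m+1}+c_oN+o_{L^2}(1).$$
The $\gamma_l$ are now constants, and $\mathbb E[V_l(o)^2\mid\pi_o]$ is proportional to $\pi_o$. So the conditional variance of $N$ does not depend on $\pi_o$. By class symmetry it does not depend on $c_o$ either. By Lemma 1 it equals
$$t_m\beta_0=\frac{m(1-\kappa^2)}{(m+1)^2}.$$
The Gaussian limit has no atom, so Lemma 4 and the portmanteau theorem give the stated rate. ∎

### A.6 Corollary 2: Core-Periphery Labels

Let $x=\sqrt{1-\epsilon^2}\in(0,1)$. Since $(\mathbb E[y\sqrt\pi])^2=(1-x)/2$,
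$$R_m^{sym}=\frac{1+x}{2(m+1)}.$$

For row normalization, $\mathcal P$ consists of the constants. Minimizing in (3) gives $R_m^{row}=1/v_m$ with $v_m=1+t_m/x^2$. The recursion becomes
$$v_0=1,\qquad v_{m+1}-v_m=\frac1{x^2}\Big(1-\frac{\epsilon^2}{1+t_m}\Big)=\frac{v_m}{1+t_m}.$$
The increments start at $1$ and increase, so $v_m/(m+1)$ is non-decreasing.

Row normalization is better exactly when $(1+x)v_m>2(m+1)$. It therefore suffices to check $m=2$ and $m=3$. The recursion gives
$$v_2=\frac{4+2x^2}{1+x^2},\qquad v_3=v_2\,\frac{2+5x^2+x^4}{1+4x^2+x^4}.$$
Consequently,
$$(1+x)v_2-6=-\frac{2(1-x)(1-x+x^2)}{1+x^2}<0$$
and
$$(1+x)v_3-8=\frac{2x(1-x)\big[4(1-x)+x^2(8-5x)+x^4(2-x)\big]}{(1+x^2)(1+4x^2+x^4)}>0.\qquad∎$$
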